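# A square root law for integral error bounds in the rational Krylov approximation of Stieltjes matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simunec bounds the error of a rational Krylov approximation to $f(A)\mathbf b$ by integrating error norms of shifted linear systems. We determine how small such a bound can be made when $A$ is symmetric positive definite and $f$ is a Cauchy–Stieltjes function. With exact linear system errors, the bound on the negative axis is at most a constant times the square root of the true error. For a class of functions containing $x^{-\alpha}$, $0<\alpha<1$, we prove a converse that holds for every spectrum. Whatever the $m-1$ poles and the contour, there are $m$ other poles whose true error is at most the square of the bound, times a factor that is polynomial in $m$ and inversely proportional to the smallest nonzero eigencomponent of $\mathbf b$. Up to these factors and one pole, the best bound therefore certifies half of the attainable digits. If the denominator has constant sign on the negative axis, as in the Lanczos method, the bound on that axis exceeds the error by a factor of at most $\sqrt{1+\frac14\log\kappa}$, where $\kappa$ is the condition number. This order is sharp.

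## 1. Introduction

Rational Krylov methods approximate $f(A)\mathbf b$ at the price of one shifted linear solve per pole. Since these solves dominate the cost, it matters how many of them an error bound demands beyond those actually needed.

Extending work of Chen, Greenbaum, Musco and Musco [4] on the Lanczos method, Simunec [12] obtained a priori and a posteriori bounds from an integral representation of $f$. They depend on the poles, a contour, a reference shift $w(z)$, spectral enclosures and estimates for shifted linear systems. None of them is smaller than the integral of the exact shifted error norms [12, Proposition 3.7]. In the experiments of [12, Section 6.2], exact shifted errors give bounds close to the true error, which suggests that little is lost apart from the linear system estimates.

In this work we show that the integral itself is subject to a square root law. Let $E_m^*$ be the least error attainable with $m-1$ poles. Let $B_m^*$ be the least value of the integral over all choices of $m-1$ poles and all contours. Let $A$ be symmetric with spectrum in $[\ell,L]\subset(0,\infty)$, and let $\mathbf b$ be a unit vector whose smallest nonzero eigencomponent has size $\beta$. For Cauchy–Stieltjes functions satisfying the density condition (1.2), Theorem 4.2 gives

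$$
\sqrt{\frac{\beta}{C_m}\,E^*_{m+1}}\ \le\ B_m^*\ \le\ \sqrt{f(\ell)\,E_m^*}.
$$

Here $C_m$ is an explicit polynomial in $m$ whose coefficients depend only on $f$, $\ell$ and $L$. The distribution of the eigenvalues in $[\ell,L]$ is arbitrary.

The closest earlier results concern uniform approximation. Beckermann and Reichel [3] and Massei and Robol [10] give error bounds for poles chosen independently of the measure of $f$. Approximants with free poles converge twice as fast on an interval, as is known from work of Zolotarev and Gonchar [7]. Beckermann, Bisch and Luce [1] proved that rational interpolants satisfy the squares of the bounds in [3, 10]. These comparisons of a priori upper bounds do not limit what exact shifted errors can certify for a given $A$ and $\mathbf b$. Moreover, a good approximant on the spectrum need not give a good Krylov approximation, since Ritz values may fall in spectral gaps. For discrete spectra, asymptotic upper bounds are derived in [2]. For the Lanczos method, Schweitzer [11] and Chen and Persson [5] compare the error on each instance with that of the best approximation in the subspace. To our knowledge, the two-sided law above and the comparison with quadratic forms behind it (Theorem 4.1) are new.

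Section 2 collects identities for shifted systems. Section 3 compares the integral bound with the error for $\mathbf b^Tf(A)\mathbf b$, and Section 4 constructs the better poles. Section 5 gives an example in which the bound needs asymptotically twice the necessary number of solves. Section 6 treats denominators of constant sign.

### 1.1. Basic definitions

Let $A\in\mathbb R^{n\times n}$ be symmetric with spectrum in $[\ell,L]$, where $0<\ell<L$, and put $\kappa=L/\ell$. Vector norms are Euclidean, and $\mathbf b\in\mathbb R^n$ has norm one. Its spectral measure $\nu$ is defined by $\mathbf b^Tg(A)\mathbf b=\int g\,d\nu$. We write

$$
\nu=\sum_{i=1}^M\nu_i\delta_{\lambda_i},\qquad \beta=\min_i\sqrt{\nu_i},
$$

with distinct $\lambda_i$ and all $\nu_i>0$.

Let $1\le m<M$, and let $\Pi_k$ denote the polynomials of degree at most $k$. Given $m-1$ poles in $(\mathbb C\cup\{\infty\})\setminus\sigma(A)$, let $q$ be the monic polynomial whose zeros are the finite poles. The rational Krylov subspace is

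$$
\mathcal Q_m=\{P(A)q(A)^{-1}\mathbf b:\ P\in\Pi_{m-1}\}.
$$

With an orthonormal basis $V_m$ of $\mathcal Q_m$ and $A_m=V_m^*AV_m$, put $\mathbf f_m=V_mf(A_m)V_m^*\mathbf b$. The errors for the vector and for the quadratic form are

$$
E_m=\|f(A)\mathbf b-\mathbf f_m\|,\qquad \Delta_m=\mathbf b^T(f(A)\mathbf b-\mathbf f_m).
$$

Throughout, $f$ is a nonzero Cauchy–Stieltjes function:

$$
f(x)=\int_{(-\infty,0]}\frac{d\mu(z)}{x-z},\qquad x\in\Omega:=\mathbb C\setminus(-\infty,0],\tag{1.1}
$$

where $\mu\ge0$ and $\int(1-z)^{-1}d\mu<\infty$. Where stated, we also assume that

$$
d\mu(z)\ge\frac{\eta\,dz}{L-z}\quad\text{on }(-\infty,0],\qquad\text{for some }\eta>0.\tag{1.2}
$$

This holds for $x^{-\alpha}$, $0<\alpha<1$, with $\eta=L^{1-\alpha}\sin(\pi\alpha)/\pi$. It also holds for $\log x/(x-1)$, a translate of $\log(1+x)/x$, with $\eta=\min(1,L)$.

For the shifted systems we set

$$
\mathbf x(z)=V_m(A_m-zI)^{-1}V_m^*\mathbf b,\qquad \mathrm{res}(z)=\mathbf b-(A-zI)\mathbf x(z),
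$$

and $\mathrm{err}(z)=(A-zI)^{-1}\mathrm{res}(z)$. Since $f(A)\mathbf b-\mathbf f_m=\int\mathrm{err}(z)\,d\mu(z)$, we have $E_m\le B_m\le B_m^{\rm res}$, where

$$
B_m=\int\|\mathrm{err}(z)\|\,d\mu(z),\qquad B_m^{\rm res}=\int\frac{\|\mathrm{res}(z)\|}{\ell-z}\,d\mu(z).
$$

The second quantity is the computable a posteriori bound of [12].

Cauchy's formula gives further bounds. Let $\Gamma$ be a rectifiable cycle in $\Omega$ that avoids the eigenvalues of $A$ and $A_m$ and winds once around each of them. Then

$$
E_m\le B_m(\Gamma):=\frac1{2\pi}\int_\Gamma|f(z)|\,\|\mathrm{err}(z)\|\,|dz|.
$$

We call these cycles *admissible*. We also admit $\Gamma=(-\infty,0]$, with $B_m(\Gamma)=B_m$. For each admissible contour, every bound in [12, Corollaries 3.3–3.5] is at least $B_m(\Gamma)$. Finally, $E_m^*$ is the infimum of $E_m$ over the poles, and $B_m^*$ is the infimum of $B_m(\Gamma)$ over the poles and the admissible contours.

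## 2. Results on shifted linear systems

Let $\chi$ be the monic orthogonal polynomial of degree $m$ for $|q|^{-2}d\nu$. Its zeros $\theta_1,\dots,\theta_m$ are simple and lie in $(\ell,L)$. Define

$$
k(\lambda,z)=\frac{\chi(\lambda)\,q(z)}{q(\lambda)\,\chi(z)}.
$$

The following identities are known [12, Sections 2 and 5]. We include their short proof.

**Lemma 2.1.** *For $z\le0$ we have $\mathrm{res}(z)=k(A,z)\mathbf b$. Consequently,*

$$
f(A)\mathbf b-\mathbf f_m=e(A)\mathbf b,\qquad e(\lambda)=\int k(\lambda,z)\frac{d\mu(z)}{\lambda-z},\tag{2.1}
$$

*and*

$$
\Delta_m=\int\mathrm{res}(z)^*\mathrm{err}(z)\,d\mu(z)=\iint|k(\lambda,z)|^2\,\frac{d\mu(z)\,d\nu(\lambda)}{\lambda-z}.\tag{2.2}
$$

*Proof.* As a function of $\lambda$, the quotient $(1-k(\lambda,z))/(\lambda-z)$ belongs to $\Pi_{m-1}/q$. It therefore defines a vector in $\mathcal Q_m$ with residual $k(A,z)\mathbf b$. By the definition of $\chi$, this residual is orthogonal to $\mathcal Q_m$, so the vector is $\mathbf x(z)$. Integration gives (2.1).

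Next, $\mathbf b=\mathrm{res}(z)+(A-zI)\mathbf x(z)$ and $\mathbf x(z)^*\mathrm{res}(z)=0$. Hence $\mathbf b^T\mathrm{err}(z)=\mathrm{res}(z)^*\mathrm{err}(z)$, which gives (2.2). ∎

We can thus write $\mathrm{res}(z)=\phi(z)\mathbf r$, where $\mathbf r\perp\mathcal Q_m$ is a unit vector and $\phi$ is a nonzero multiple of $q/\chi$. Put $h(z)=\mathbf r^*(A-zI)^{-1}\mathbf r$. For $z\le0$,

$$
\mathbf r^*\mathrm{err}(z)=\phi(z)h(z),\qquad \frac1{L-z}\le h(z)\le\frac1{\ell-z},\qquad \Delta_m=\int|\phi|^2h\,d\mu.\tag{2.3}
$$

## 3. Two-sided estimates for the integral bound

The integrand in (2.1) may change sign, while the one in (2.2) cannot. The bound $B_m$ also ignores signs, and we show that it is governed by $\Delta_m$.

### 3.1. An upper estimate

**Theorem 3.1.** *For every $f$ of the form (1.1) and every choice of poles,*

$$
B_m^2\le f(\ell)\Delta_m\le f(\ell)E_m,\qquad (B_m^{\rm res})^2\le\kappa f(\ell)E_m.
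$$

*Proof.* Let $d(z)=\mathrm{res}(z)^*\mathrm{err}(z)$. For $z\le0$ we have

$$
\|\mathrm{err}(z)\|^2\le \frac{d(z)}{\ell-z},\qquad \|\mathrm{res}(z)\|^2\le(L-z)d(z)\le\kappa(\ell-z)d(z).
$$

By the Cauchy–Schwarz inequality and (2.2),

$$
\Big(\int\sqrt{d(z)/(\ell-z)}\,d\mu(z)\Big)^2\le f(\ell)\Delta_m.
$$

Finally, $\Delta_m\le E_m$ because $\|\mathbf b\|=1$. ∎

### 3.2. A lower estimate for all contours

A bound computed for $f$ also applies to every function that $f$ dominates.

**Lemma 3.2.** *Let $g$ be analytic in $\Omega$ with $|g|\le K|f|$. Then*

$$
\|g(A)\mathbf b-V_mg(A_m)V_m^*\mathbf b\|\le KB_m(\Gamma)
$$

*for every admissible cycle. If in addition $g(x)=\int_{-\infty}^0\rho(z)(x-z)^{-1}dz$ with $|\rho|\,dz\le K\,d\mu$, then for every admissible $\Gamma$,*

$$
\Big|\int_{-\infty}^0\rho\,\phi\,h\,dz\Big|\le KB_m(\Gamma).\tag{3.1}
$$

*Proof.* The error vector for $g$ equals $-\frac1{2\pi i}\int_\Gamma g(z)\,\mathrm{err}(z)\,dz$, which proves the first claim. Under the additional hypothesis it also equals $\int\rho(z)\,\mathrm{err}(z)\,dz$, so its norm is at most $KB_m$. Multiplying by $\mathbf r^*$ gives (3.1). ∎

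**Lemma 3.3.** *If (1.2) holds, then $|f(x)|\ge\pi\eta\,|\sqrt x+\sqrt L|^{-2}$ in $\Omega$.*

*Proof.* Let $s=\sqrt x$, so that $\operatorname{Re}s>0$. For real $y$,

$$
\frac{s}{s^2+y^2}=\frac12\Big(\frac1{s-iy}+\frac1{s+iy}\Big)
$$

has positive real part. Substituting $z=-y^2$ and using (1.2), we get

$$
\operatorname{Re}\big(sf(s^2)\big)\ge\eta\int_{\mathbb R}\operatorname{Re}\Big(\frac1{s-iy}\Big)\frac{|y|}{L+y^2}\,dy.
$$

The function $v(s)=s/(s+\sqrt L)^2$ is bounded and analytic in the right half-plane, and $|v(iy)|=|y|/(L+y^2)$. By Poisson's formula the integral is at least $\pi|v(s)|$. Dividing by $|s|$ proves the claim. ∎

We will choose $g$ so that the integrand in (3.1) is nonnegative. The conformal map of $\Omega$ onto the unit disk that we use, and its inverse, are

$$
u(x)=\frac{\sqrt x-\sqrt L}{\sqrt x+\sqrt L},\qquad z(u)=L\Big(\frac{1+u}{1-u}\Big)^2=z(1/u).
$$

The upper side of the cut corresponds to $u=e^{it}$, $0<t<\pi$. There $z=-L\cot^2(t/2)$, and

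$$
\frac{dz}{(L-z)^2}=\frac{\sin t}{2L}\,dt,\qquad \frac{dz}{\sqrt{-z}\,(L-z)}=\frac{dt}{\sqrt L}.\tag{3.2}
$$

Put $u_j=u(\theta_j)\in(-1,0)$ and

$$
\mathcal G=\Big\{P(u)\Big/\prod_{j=1}^m(1-u_ju):\ P\in\Pi_m\Big\},\qquad N=1+m\sqrt\kappa.
$$

For functions of $u$, the norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ refer to the unit circle with normalized arc length.

**Lemma 3.4.** *Every $G\in\mathcal G$ satisfies $\|G\|_\infty^2\le N\|G\|_2^2$ and $\|(uG)'\|_\infty\le N\|G\|_\infty$.*

*Proof.* On the unit circle,

$$
S(u):=\sum_{j=1}^m\frac{1-u_j^2}{|1-u_ju|^2}\le\sum_{j=1}^m\frac{1+|u_j|}{1-|u_j|}=\sum_{j=1}^m\sqrt{L/\theta_j}\le N-1.
$$

With $u_0=0$, the Takenaka–Malmquist functions

$$
\frac{\sqrt{1-u_j^2}}{1-u_ju}\prod_{0\le i<j}\frac{u-u_i}{1-u_iu},\qquad j=0,\dots,m,
$$

form an orthonormal basis of $\mathcal G$. Their squared moduli sum to $1+S(u)$, so Cauchy–Schwarz gives the first inequality.

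The Bernstein inequality for rational functions [9] states that $|G'(u)|\le S(u)\|G\|_\infty$ for $G\in\mathcal G$ and $|u|=1$. Together with $(uG)'=G+uG'$, this gives the second. ∎

**Theorem 3.5.** *Assume (1.2). For every choice of poles and every admissible $\Gamma$,*

$$
\Delta_m\le C_mB_m(\Gamma)^2,\qquad C_m=f(\ell)\Big(\frac{4L}{\pi\eta}\Big)^2(1+m\sqrt\kappa)^4.
$$

*For $f(x)=x^{-1/2}$ one may take $C_m=2\sqrt L\,(1+m\sqrt\kappa)$.*

*Proof.* Let $\tilde\phi(z)=\overline{\phi(\bar z)}$. The rational function $\tilde\phi(z(u))$ is invariant under $u\mapsto1/u$. Its only possible poles on the Riemann sphere are simple poles at the points $u_j$ and $1/u_j$.

Both functions $g$ constructed below extend continuously to the two sides of $(-\infty,0)$ and are $O(|x|^{-1/2})$ at $0$ and $\infty$. By Cauchy's formula they have the integral representation in Lemma 3.2, with

$$
\rho(z)=-\frac{g(z+i0)-g(z-i0)}{2\pi i}.
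$$

*The general case.* Put $F(u)=(u-u^{-1})\tilde\phi(z(u))$. Let $H$ be the sum of the principal parts of $F$ at $\infty$ and at the points $1/u_j$, plus the constant that makes $H(0)=0$. Then $H=uG$ with $G\in\mathcal G$. The function $F(u)-H(u)+H(1/u)$ has no poles and changes sign under $u\mapsto1/u$, so it vanishes. Hence

$$
F(u)=H(u)-H(1/u),\qquad \|F\|_2^2=2\|G\|_2^2.
$$

Define

$$
g(x)=\frac{G(u(x))}{(\sqrt x+\sqrt L)^2}=\frac{H(u(x))}{x-L}.
$$

Its density at $z=z(e^{it})$ is

$$
\rho(z)=\frac{F(e^{it})}{2\pi i\,(L-z)}=\frac{\sin t\ \overline{\phi(z)}}{\pi(L-z)}.
$$

We have $|F|\le2\|G\|_\infty$ on the circle. By (1.2) and Lemma 3.3, both hypotheses of Lemma 3.2 hold with $K=\|G\|_\infty/(\pi\eta)$. Using (2.3), (3.2) and Lemma 3.4, we obtain

$$
\frac{\|G\|_\infty}{\pi\eta}B_m(\Gamma)\ge\frac1{2\pi L}\int_0^\pi\sin^2t\,|\phi(z(e^{it}))|^2dt=\frac{\|F\|_2^2}{8L}\ge\frac{\|G\|_\infty^2}{4LN}.
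$$

Thus $\|G\|_\infty\le4LN\,B_m(\Gamma)/(\pi\eta)$. The maximum principle for $H'$ and Lemma 3.4 now give

$$
|\phi(z(e^{it}))|=\left|\frac{H(e^{it})-H(e^{-it})}{e^{it}-e^{-it}}\right|\le\|H'\|_\infty\le\frac{4LN^2}{\pi\eta}B_m(\Gamma).
$$

The claim follows because $\Delta_m\le f(\ell)\sup_{z\le0}|\phi(z)|^2$ by (2.3).

*The case $f(x)=x^{-1/2}$.* Here $d\mu=dz/(\pi\sqrt{-z})$. Taking principal parts at the points $1/u_j$ and adjusting the constant, we write

$$
2\tilde\phi(z(u))=G(u)+G(1/u),\qquad G\in\mathcal G.
$$

The function $g(x)=G(u(x))/\sqrt x$ has $\rho\,dz=\overline\phi\,d\mu$, and $|\phi|\le\|G\|_\infty$ on the cut. Lemma 3.2 and (2.3) give

$$
\Delta_m\le\|G\|_\infty B_m(\Gamma).
$$

On the other hand, (2.3), (3.2) and Lemma 3.4 give

$$
\Delta_m\ge\frac1{\pi\sqrt L}\int_0^\pi|\phi(z(e^{it}))|^2dt=\frac{\|G(u)+G(1/u)\|_2^2}{4\sqrt L}\ge\frac{\|G\|_2^2}{2\sqrt L}\ge\frac{\|G\|_\infty^2}{2N\sqrt L}.
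$$

Eliminating $\|G\|_\infty$ yields $\Delta_m\le2N\sqrt L\,B_m(\Gamma)^2$. ∎

## 4. From quadratic forms to matrix-vector products

With given poles, the quadratic form is often far more accurate than the vector. We now show that other poles give the whole vector this accuracy, in the $L^1(\nu)$ norm.

The orthogonality and Cauchy–Schwarz steps below are a classical device for rational interpolants of Markov functions; see [1, proof of Theorem 2.6], where it is traced to Freud. In our setting some of the interpolation nodes are Ritz values, which depend on the poles. We resolve this dependence by a fixed point, in the spirit of the coupling of poles and Ritz values in [8].

**Theorem 4.1.** *Let $f$ have the form (1.1), let $m+1<M$, and let $\Delta_m$ be the quadratic form error for any $m-1$ poles. There are $m$ poles in $(-\infty,0]$ whose error function $\hat e$ in (2.1) and vector error $\hat E_{m+1}$ satisfy*

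$$
\beta\,\hat E_{m+1}\le\int|\hat e|\,d\nu\le\Delta_m.
$$

*Proof.* If $\mu$ has at most $m$ support points, we include them among the poles, and $\hat e=0$ by (2.1). Assume from now on that it has more. Let $q$, $\chi$ and $k$ belong to the given poles.

*Choice of the poles.* Consider the compact convex set

$$
X=\{\mathbf t\in\mathbb R^{m+1}:\ \ell\le t_1\le\dots\le t_{m+1}\le L\}.
$$

For $\mathbf t\in X$ put $\psi_{\mathbf t}(z)=\prod_j(z-t_j)$. On $(-\infty,0]$ the polynomial $\psi_{\mathbf t}\chi$ has constant sign and modulus at least $(\ell-z)^{2m+1}$. By dominated convergence, the moments of $d\mu/|\psi_{\mathbf t}\chi|$ up to order $2m$ are finite and continuous in $\mathbf t$. The monic orthogonal polynomial $p_{\mathbf t}$ of degree $m$ for this measure therefore depends continuously on $\mathbf t$. Its zeros lie in $(-\infty,0]$.

Map $\mathbf t$ to the ordered zeros of the orthogonal polynomial of degree $m+1$ for $p_{\mathbf t}^{-2}d\nu$. This is a continuous map of $X$ into itself, so it has a fixed point by Brouwer's theorem. Let $p$ and $\psi$ be the polynomials at the fixed point, and take the zeros of $p$ as the new poles. Lemma 2.1 applies to the new subspace, with the kernel

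$$
\hat k(\lambda,z)=\frac{\psi(\lambda)\,p(z)}{p(\lambda)\,\psi(z)}.
$$

*Estimate of the error.* Fix $\lambda$ in the support of $\nu$. As a function of $z$, the quotient $(1-k(\lambda,z))/(\lambda-z)$ belongs to $\Pi_{m-1}/\chi$. The orthogonality of $p$ gives

$$
\int\hat k(\lambda,z)\,\frac{1-k(\lambda,z)}{\lambda-z}\,d\mu(z)=0.
$$

By (2.1), this means that

$$
\hat e(\lambda)=\int\hat k(\lambda,z)\,k(\lambda,z)\,\frac{d\mu(z)}{\lambda-z}.
$$

Apply Cauchy–Schwarz with the positive measure $d\mu(z)\,d\nu(\lambda)/(\lambda-z)$, and use (2.2) for both subspaces:

$$
\Big(\int|\hat e|\,d\nu\Big)^2\le\hat\Delta_{m+1}\,\Delta_m.
$$

By definition, $\hat\Delta_{m+1}=\int\hat e\,d\nu\le\int|\hat e|\,d\nu$. Hence $\int|\hat e|\,d\nu\le\Delta_m$. Finally,

$$
\hat E_{m+1}=\Big(\sum_i\nu_i|\hat e(\lambda_i)|^2\Big)^{1/2}\le\sum_i\sqrt{\nu_i}\,|\hat e(\lambda_i)|\le\beta^{-1}\int|\hat e|\,d\nu.\qquad∎
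$$

We can now state the main result.

**Theorem 4.2.** *Assume (1.1) and (1.2), let $1\le m\le M-2$, and let $C_m$ be as in Theorem 3.5. Then*

$$
\frac{\beta}{C_m}\,E_{m+1}^*\ \le\ (B_m^*)^2\ \le\ f(\ell)\,E_m^*.
$$

*In particular, for $f(x)=x^{-1/2}$,*

$$
\frac{\beta\,E_{m+1}^*}{2\sqrt L\,(1+m\sqrt\kappa)}\ \le\ (B_m^*)^2\ \le\ \frac{E_m^*}{\sqrt\ell}.
$$

*Proof.* For any poles and any admissible contour, Theorems 4.1 and 3.5 give $\beta E^*_{m+1}\le\Delta_m\le C_mB_m(\Gamma)^2$. For any poles, Theorem 3.1 gives $(B_m^*)^2\le B_m^2\le f(\ell)E_m$. Taking infima completes the proof. ∎

### 4.1. Discussion

The lower bound in Theorem 4.2 is unaffected by better linear system estimates, finer spectral enclosures or a better function $w(z)$. It becomes informative once $B_m^*<\beta/C_m$.

The theorem compares optimal values. The bound can still be accurate for particular poles, as in the experiments of [12]. In that case, once the error is small enough, much better poles exist. The poles of Theorem 4.1 depend on $A$, $\mathbf b$, $f$ and $m$, and we do not give an algorithm for finding them.

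**Remark 4.3.** The power of $\beta$ in Theorem 4.2 cannot be lowered. Fix $m$, a function $f$ satisfying (1.2), and a diagonal $A$ with $2m+3$ distinct eigenvalues. Let $\mathbf b$ be a unit vector whose last $2m+2$ entries equal a small $\varepsilon>0$, so that $\beta=\varepsilon$.

For $z\le0$, the vector $\mathbf x(z)$ minimizes the $(A-zI)$-norm of the error over $\mathcal Q_m$, which contains $\mathbf b$. Thus (2.2) gives

$$
\Delta_m\le\Delta_1=\mathbf b^Tf(A)\mathbf b-f(\mathbf b^TA\mathbf b)=O(\varepsilon^2),
$$

and $(B_m^*)^2=O(\varepsilon^2)$ by Theorem 3.1.

Now split the last $2m+2$ eigenvalues into sets $\{x_i\}$ and $\{y_j\}$ of size $m+1$. The matrix with entries

$$
\frac{f(x_i)-f(y_j)}{x_i-y_j}=-\int\frac{d\mu(z)}{(x_i-z)(y_j-z)}
$$

is nonsingular, since changes of basis turn it into a moment matrix of a positive measure with infinite support. The corresponding matrix for a rational function $r$ of type $(m,m)$ has rank at most $m$. Hence $|f-r|\ge c$ at one of these eigenvalues, with $c>0$ independent of $r$. Since $\mathbf f_{m+1}=r(A)\mathbf b$ for such an $r$, we get $E_{m+1}^*\ge c\varepsilon$.

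## 5. An explicit example

We next show that the exponent in Theorem 3.1 is sharp when the bound and the error use the same poles, with constants independent of $m$ and $n$. The lower bound adapts the classical dimension argument for widths of classes of analytic functions; see [6].

Let $\Phi$ map $\Omega\setminus[\ell,L]$ conformally onto an annulus $1<|\zeta|<R$, with $[\ell,L]$ corresponding to the unit circle. Normalize $\Phi$ to commute with complex conjugation. Its values on the two sides of $[\ell,L]$ are then reciprocal, so $\Psi=(\Phi+\Phi^{-1})/2$ extends analytically to $\Omega$. It maps $[\ell,L]$ onto $[-1,1]$, and the Chebyshev polynomials satisfy $|T_j(\Psi)|\le R^j$ in $\Omega$.

**Theorem 5.1.** *Let $f(x)=x^{-1/2}$. Choose $\lambda_1,\dots,\lambda_n\in[\ell,L]$ with $\Psi(\lambda_i)=\cos\frac{(2i-1)\pi}{2n}$, and let $A=\operatorname{diag}(\lambda_i)$ and $\mathbf b=n^{-1/2}(1,\dots,1)^T$. For $2\le m<n$, all poles and all admissible contours satisfy*

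$$
B_m(\Gamma)\ge\sqrt{\frac{1-R^{-2}}{2L}}\;R^{-m},
$$

*while some choice of $m-1$ poles gives $E_m\le8\ell^{-1/2}R^{2-2m}$.*

*Proof.* Since $\dim\mathcal Q_m=m$, there is a unit vector $(c_0,\dots,c_m)$ such that

$$
g=f\cdot\sum_{j=0}^mc_jT_j(\Psi)\qquad\text{satisfies}\qquad g(A)\mathbf b\perp\mathcal Q_m.
$$

By Cauchy–Schwarz, $|g|\le R^m(1-R^{-2})^{-1/2}|f|$ in $\Omega$. The discrete orthogonality of the Chebyshev polynomials gives

$$
\|g(A)\mathbf b-V_mg(A_m)V_m^*\mathbf b\|^2\ge\|g(A)\mathbf b\|^2\ge\frac1L\Big(|c_0|^2+\frac12\sum_{j\ge1}|c_j|^2\Big)\ge\frac1{2L}.
$$

Lemma 3.2 proves the lower bound for cycles. For this $f$ we have $d\mu=|f|\,dz/\pi$ on the cut, so $B_m$ is the limit of $B_m(\Gamma)$ along keyhole contours. The lower bound therefore holds for $B_m$ too.

By Zolotarev's theorem, there is a rational function $r$ of type $(m-2,m-1)$ with $|1-\sqrt x\,r(x)|\le4R^{-2(m-1)}$ on $[\ell,L]$; see [1, Remark 2.5]. We use its poles in the standard estimate [10, (3.1)]

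$$
E_m\le2\min_{P\in\Pi_{m-1}}\ \max_{[\ell,L]}|f-P/q|,
$$

which gives the upper bound. ∎

For Zolotarev's poles, $B_m(\Gamma)/E_m$ is thus at least a constant times $R^m$. For large enough $n$, accuracy $\varepsilon$ is reached with $\frac12\log_R(1/\varepsilon)+O(1)$ solves. No poles and no contour allow the bound to certify it with fewer than $\log_R(1/\varepsilon)-O(1)$ solves.

## 6. Comparison with the Lanczos setting

The exponential overestimation in Section 5 requires sign changes of $q$. These do not occur for Lanczos, for extended Krylov, or when the poles come in conjugate or repeated real pairs. The same positivity underlies the Lanczos results in [5, 11].

**Theorem 6.1.** *Let $f$ have the form (1.1), and suppose that $q$ is real and does not change sign on $(-\infty,0]$. Then*

$$
B_m\le\sqrt{1+\tfrac14\log\kappa}\;E_m,\qquad B_m^{\rm res}\le\kappa\,\operatorname{dist}(f(A)\mathbf b,\mathcal Q_m).
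$$

*The order $\sqrt{\log\kappa}$ is sharp: for all $n>m$ there is an instance of the Lanczos method with $\kappa=4^{n-1}$ and $B_m\ge\frac15\sqrt n\,E_m$.*

*Proof.* Choose $\mathbf r$ so that $\phi\ge0$ on $(-\infty,0]$. Put $\Lambda=\log\kappa$ and

$$
\tau(z)=\log\frac{L-z}{\ell-z}\in[0,\Lambda].
$$

For $z,z'\le0$, the positive definite matrix $D=(A-zI)(A-z'I)^{-1}$ has condition number at most $e^{|\tau(z)-\tau(z')|}$. Every vector $\mathbf y$ satisfies $\mathbf y^*D\mathbf y\ge\operatorname{cond}(D)^{-1/2}\|\mathbf y\|\|D\mathbf y\|$. Taking $\mathbf y=(A-zI)^{-1}\mathbf r$, we get

$$
\mathrm{err}(z)^*\mathrm{err}(z')\ge e^{-|\tau(z)-\tau(z')|/2}\,\|\mathrm{err}(z)\|\,\|\mathrm{err}(z')\|.
$$

Let $\omega$ be the image of $\|\mathrm{err}(z)\|\,d\mu(z)$ under $\tau$. Its mass is $B_m$. Integration gives $E_m^2\ge I(\omega,\omega)$, where

$$
I(\omega,\omega')=\iint e^{-|s-t|/2}\,d\omega(s)\,d\omega'(t).
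$$

The form $I$ is positive semidefinite, since its kernel has a positive Fourier transform. The measure $\omega_0=\delta_0+\delta_\Lambda+\frac12dt$ on $[0,\Lambda]$ satisfies $\int e^{-|s-t|/2}d\omega_0(t)=2$ for all $s\in[0,\Lambda]$. Therefore

$$
4B_m^2=I(\omega,\omega_0)^2\le I(\omega,\omega)\,I(\omega_0,\omega_0)\le(4+\Lambda)E_m^2.
$$

For the second inequality, use $\mathbf r\perp\mathcal Q_m$ and (2.3):

$$
\operatorname{dist}(f(A)\mathbf b,\mathcal Q_m)\ge\mathbf r^*(f(A)\mathbf b-\mathbf f_m)\ge\int\frac{\phi(z)}{L-z}\,d\mu(z)\ge\frac{B_m^{\rm res}}\kappa.
$$

For sharpness, let $A=\operatorname{diag}(4,4^2,\dots,4^n)$ and $\mathbf v=(2,2^2,\dots,2^n)^T$. The function $\mathbf v^T(A-\theta I)^{-1}\mathbf v$ has a zero in each of the $n-1$ spectral gaps. Let $\chi$ be the monic polynomial with $m$ of these zeros, and take $\mathbf b$ parallel to $\chi(A)^{-1}\mathbf v$. By partial fractions, the polynomial Krylov subspace of dimension $m$ is orthogonal to $\mathbf v$. Hence $\chi$ is the polynomial of Section 2, and $\mathbf r$ is parallel to $\mathbf v$.

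Give $\mu$ atoms at $-4^j$, $j=1,\dots,n$, with masses chosen so that, up to a common sign,

$$
\mu(\{-4^j\})\,\mathrm{err}(-4^j)=2^j(A+4^jI)^{-1}\mathbf v=\Big(\frac1{2^{i-j}+2^{j-i}}\Big)_{i=1}^n.
$$

Each of these vectors has norm at least $1/2$, and each entry of their sum is at most $5/2$. Thus $B_m\ge n/2$ and $E_m\le\frac52\sqrt n$. ∎

For $\kappa=10^4$, the first factor in Theorem 6.1 is less than $1.82$. The second inequality shows that doubling the number of solves, which Section 5 proved necessary, is also enough up to a factor $\kappa$ in the tolerance.

**Corollary 6.2.** *Let $f$ have the form (1.1), let $2m-1<M$, and let $E_m$ be the error for any $m-1$ poles. After appending the complex conjugates of these poles, so that real poles are repeated, the computable bound satisfies $B^{\rm res}_{2m-1}\le\kappa E_m$.*

*Proof.* The new denominator equals $|q|^2$ on the real line, and the new subspace contains $\mathbf f_m$. Apply Theorem 6.1. ∎

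## 7. Conclusions

For positive definite matrices and Cauchy–Stieltjes functions satisfying (1.2), the integral of the shifted error norms on the negative axis measures the square root of the quadratic form error, up to a factor polynomial in $m$. Other contours can gain at most such a factor. Suitable poles, one more in number, bring the vector error within a factor $\beta^{-1}$ of the quadratic form error. Up to these factors, the bounds of [12] can therefore certify half of the attainable digits and no more. To certify the remaining digits without additional solves, a bound has to retain the cancellation between different shifts.

## References

[1] B. Beckermann, J. Bisch and R. Luce, *On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices*, arXiv:2106.05098 (2021).

[2] B. Beckermann and S. Güttel, *Superlinear convergence of the rational Arnoldi method for the approximation of matrix functions*, Numer. Math., 121 (2012).

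[3] B. Beckermann and L. Reichel, *Error estimates and evaluation of matrix functions via the Faber transform*, SIAM J. Numer. Anal., 47 (2009).

[4] T. Chen, A. Greenbaum, C. Musco and C. Musco, *Error bounds for Lanczos-based matrix function approximation*, SIAM J. Matrix Anal. Appl., 43 (2022).

[5] T. Chen and D. Persson, *Optimal near-optimality bounds for the Lanczos method for matrix functions*, arXiv:2608.07160 (2026).

[6] V. D. Erokhin, *Best linear approximations of functions analytically continuable from a given continuum into a given region*, Russian Math. Surveys, 23 (1968).

[7] A. A. Gonchar, *On the speed of rational approximation of some analytic functions*, Math. USSR-Sb., 34 (1978).

[8] S. Gugercin, A. C. Antoulas and C. Beattie, *$\mathcal H_2$ model reduction for large-scale linear dynamical systems*, SIAM J. Matrix Anal. Appl., 30 (2008).

[9] X. Li, R. N. Mohapatra and R. S. Rodriguez, *Bernstein-type inequalities for rational functions with prescribed poles*, J. London Math. Soc., 51 (1995).

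[10] S. Massei and L. Robol, *Rational Krylov for Stieltjes matrix functions: convergence and pole selection*, BIT, 61 (2021); numbering as in arXiv:1908.02032.

[11] M. Schweitzer, *Near instance optimality of the Lanczos method for Stieltjes and related matrix functions*, SIAM J. Matrix Anal. Appl., 46 (2025).

[12] I. Simunec, *Error bounds for the approximation of matrix functions with rational Krylov methods*, arXiv:2311.02701 (2023).
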